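\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wj}{w_{\mathtt{joint}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

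\title{A Factor of Two: The Exact Memory-Statistics Tradeoff in Continual Linear Regression with General Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a continual learner needs to compete with joint training on two linear regression tasks, when its final predictor may be any function.
Consider $n$ Gaussian inputs per task in dimension $d$, with covariance eigenvalues in $[1/K,1]$.
The learner keeps its first model and, on average, $\beta\cdot\frac18d^2\log_2K$ further bits.
As $d$, $K$ and $n/d$ grow, the best worst-case ratio between its excess risk and that of joint training converges to $\max\{1,2-\beta\}$.
The lower bound holds for every algorithm, even if the second covariance is a known multiple of the identity.
At the low-memory end, routing each input between the two single-task models attains the ratio $2+O(k^{-1/2})$ with $k$ extra vectors.
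If the predictor must be linear, the best ratio for $\beta<1$ is instead $K^{1-\beta+o(1)}$, and structural regularization attains it.
Thus two extra vectors suffice to prevent catastrophic forgetting, whereas any constant-factor gain over separate training requires quadratic memory in the worst case.
\end{abstract}

\section{Introduction}
A continual learning (CL) agent must summarize each task before it sees the next one.
Structural regularization builds this summary from the old model and an approximation of the old Hessian, which is later used as a quadratic penalty \citep{kirkpatrick}.
A better approximation costs more memory and brings the agent closer to joint training on all the data.

\citet{li2025} quantified this trade-off for two linear regression tasks that share an optimal parameter.
For one-hot inputs, they showed that a regularizer matches joint training up to a constant factor if it stores one vector for each first-task eigenvalue above $1/n$.
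They also gave an example in which $k$ vectors cannot protect $k+1$ important features, and they conjectured that the trade-off extends to Gaussian inputs.

These results concern one family of algorithms, and they leave two questions.
How few vectors suffice to match joint training up to a constant, if any algorithm is allowed?
And how small can that constant be for a given memory?
We answer both.
The answers depend on whether the final predictor must be linear.
This distinction is invisible for one-hot inputs, because every function on a set of basis vectors is linear.

\paragraph{Contributions.}
We compare the excess risk of a CL algorithm with that of joint training on the same instance.
\begin{itemize}
\item We give a learner that carries two extra vectors and is within a constant factor of joint training (Theorem~\ref{thm:route}).
It does not need commuting covariances.
For a Gaussian parameter with bounded signal-to-noise ratio, the guarantee also covers overparameterized and non-Gaussian designs.
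\item Our main result is a lower bound for all learners in Gaussian design (Theorem~\ref{thm:lower}).
With $\beta\cdot\frac18d^2\log_2K$ bits, where $K$ bounds the condition numbers, the ratio is at least $2-\beta-o(1)$.
A matching upper bound gives the exact curve $\max\{1,2-\beta\}$ for expected memory (Corollary~\ref{cor:curve}).
\item We show that learners with a linear output have optimal ratio $K^{\max\{0,1-\beta\}+o(1)}$ (Theorem~\ref{thm:linear}).
Structural regularization attains this exponent, so its trade-off cannot be improved polynomially without giving up linear predictors.
\end{itemize}
The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Related Works}

\paragraph{CL theory.}
\citet{evron} studied forgetting in unregularized continual linear regression, and \citet{li2023} analyzed isotropic penalties in fixed design.
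\citet{zhao} showed that suitable matrix penalties attain the accuracy of joint estimation when their size is not limited.
The closest work is \citet{li2025}, from which we take the two-task model, the benchmark, and the convention that the first model is not charged as memory.
These papers analyze particular algorithms with linear outputs.

\paragraph{Memory lower bounds.}
\citet{dagan} proved that finding an approximate solution of a streamed linear system takes $\Omega(d^2)$ bits, and \citet{sharan} proved a memory-sample trade-off for regression with small error.
\citet{xu} bounded the number of bits needed to choose a low-rank update of a linear model that protects old tasks.
These three results concern the recovery or update of a parameter.
Theorem~\ref{thm:linear} belongs to this line, and adds a sharp exponent for the comparison with joint training.

\citet{chen} proved that even improper learners need memory linear in the number of tasks, for specially constructed Boolean classes.
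They also observed that a realizable problem split between two parties is easy for an improper learner, which can override the old hypothesis on the support of the new data.
Our routing rule is a noisy analogue of that observation for tasks with overlapping supports.
To our knowledge, no earlier work determines the risk ratio of general predictors as a function of memory.

\paragraph{Routing and proof techniques.}
Choosing a task-specific model at test time is common in CL practice \citep{aljundi,heidari}.
Combining estimators through their estimated or predictive variances is classical \citep{graybill,tresp}.
Our contribution on this side is the guarantee with two random vectors per task; its dimension-free version adapts the leave-one-out argument of \citet{mourtada}.
Our lower bound combines de Bruijn's identity \citep{stam,guo} with a random self-reduction, in the spirit of the self-correction of linear functions \citep{blum}.

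\section{Problem Setup}

\paragraph{Two regression tasks.}
Task $t\in\{1,2\}$ provides $n$ independent samples from a distribution $\mathcal D^{(t)}$, collected in $X_t\in\R^{n\times d}$ and $y_t\in\R^n$.
The two datasets are independent.
We write
\[
G=\E_{\mathcal D^{(1)}}[xx^\top],\qquad H=\E_{\mathcal D^{(2)}}[xx^\top],\qquad S_t=X_t^\top X_t .
\]
\begin{assumption}[Well-specified noise]\label{as:noise}
In both tasks $y=x^\top w^*+\varepsilon$, where $\varepsilon\sim\Nc(0,\sigma^2)$ is independent of $x$ and $\sigma>0$.
\end{assumption}
\begin{assumption}[Gaussian design]\label{as:gauss}
The inputs of the two tasks follow $\Nc(0,G)$ and $\Nc(0,H)$, where $G,H\succ0$, and $n\ge d+2$.
\end{assumption}
The single-task estimators are
\begin{equation}\label{eq:single}
\hat w_t=(S_t+\gamma I)^{-1}X_t^\top y_t .
\end{equation}
We take $\gamma=0$ except in Theorem~\ref{thm:route}(ii).
Joint learning returns the minimum-norm least squares fit $\wj$ to all $2n$ samples.

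\paragraph{Evaluation metric.}
The joint excess risk of a predictor $f:\R^d\to\R$ is
\[
\Delta(f)=\sum_{t=1}^2\E_{x\sim\mathcal D^{(t)}}\big(f(x)-x^\top w^*\big)^2 .
\]
The predictor is not told which task produced $x$.
For $f(x)=x^\top w$ we write $\Delta(w)=\|w-w^*\|_{G+H}^2$.

\begin{definition}[Learner]\label{def:learner}
After the first task, a learner retains $\hat w_1$ and a binary string $M$, computed from $(X_1,y_1)$ and an independent random seed.
It then computes a predictor $f$ from $\hat w_1$, $M$, the seed and $(X_2,y_2)$.
All maps are arbitrary measurable functions, and may depend on $d$, $n$, $\sigma$ and the class of instances.
The learner has \emph{memory $B$} if the expected length of $M$ is at most $B$ on every instance.
It has \emph{capped memory $B$} if the length never exceeds $B$.
\end{definition}

\begin{definition}[Risk ratio]
Let $\mathtt P(d,K)$ be the class of instances that satisfy Assumptions~\ref{as:noise} and~\ref{as:gauss} with $K^{-1}I\preceq G,H\preceq I$ and $w^*\in\R^d$.
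The \emph{ratio} of a learner is the supremum of $\E\Delta(f)/\E\Delta(\wj)$ over $\mathtt P(d,K)$.
Let $\rho(B)$ be the infimum of the ratio over learners with memory $B$.
Let $\rho_{\rm lin}(B)$ be the infimum over those whose output is always linear.
\end{definition}

\begin{assumption}[Asymptotic regime]\label{as:limit}
The dimension $d$ is even, and $d$, $K$ and $n/d$ tend to infinity at arbitrary relative rates.
The memory satisfies
\[
B/B_*\to\beta\in[0,\infty),\qquad\text{where}\quad B_*:=\tfrac18\,d^2\log_2K .
\]
\end{assumption}

\paragraph{Structural regularization.}
Given a matrix $\Sigma\succeq0$, the generalized $\ell_2$-regularized learner (GRCL) analyzed by \citet{li2025} outputs
\begin{equation}\label{eq:grcl}
w_\Sigma=\argmin_w\ \tfrac1n\|y_2-X_2w\|^2+\|w-\hat w_1\|_\Sigma^2 .
\end{equation}

\paragraph{Routed continual learning.}
After task $t$, this learner draws $k$ independent \emph{probes} $p_{t,1},\dots,p_{t,k}\sim\Nc(0,(S_t+\gamma I)^{-1})$.
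It answers each input with the model whose probes respond less:
\begin{equation}\label{eq:route}
f_k(x)=x^\top\hat w_{t(x)},\qquad t(x)=\argmin_{t\in\{1,2\}}\ \sum_{j=1}^k(x^\top p_{t,j})^2 .
\end{equation}
Only $k$ vectors besides $\hat w_1$ pass between the tasks, and the final predictor consists of $2k+2$ vectors.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $Z^\dagger$ for the pseudoinverse.
The letters $c,C$ denote positive absolute constants.
Logarithms are natural unless a base is shown.
Shannon entropy, differential entropy and mutual information are $\Ent$, $h$ and $\MI$.
Finally, $\mmse(T\mid O)=\E\|T-\E[T\mid O]\|^2$.

\section{Main Results}

\subsection{Risk Bounds for Joint Learning}
In Gaussian design, the benchmark hardly depends on the covariances.

\begin{proposition}\label{prop:joint}
Under Assumptions~\ref{as:noise} and~\ref{as:gauss},
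\[
\frac{\sigma^2d}{n}\le\E\Delta(\wj)\le\frac{\sigma^2d}{n-d-1}.
\]
\end{proposition}

Each $\hat w_t$ has expected excess risk $\sigma^2d/(n-d-1)$ on its own task.
So when $n\gg d$, training two separate models and revealing the task at test time gives the ratio $2$.
A smaller ratio requires the data of one task to improve predictions on the other.

\subsection{Risk Bounds for Routed Continual Learning}
Routing recovers the performance of separate training without task labels.
For independent $\chi,\chi'\sim\chi_k^2$, define
\[
c_k=1+\sup_{r\ge1}\,(r-1)\,\Pb(\chi>r\chi').
\]

\begin{theorem}\label{thm:route}
We have $c_2=2$, and $c_k=1+O(k^{-1/2})$ as $k\to\infty$.
Under Assumption~\ref{as:noise}, the predictor \eqref{eq:route} satisfies the following bounds.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:gauss} holds and $\gamma=0$, then for all $G$, $H$ and $w^*$,
\[
\E\Delta(f_k)\le2c_k\,\frac{n}{n-d-1}\,\E\Delta(\wj).
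\]
\item[(ii)] Let $d$ and $n$ be arbitrary, and suppose that both input distributions satisfy $\E[\|x\|^2xx^\top]\preceq R^2\,\E[xx^\top]$.
Draw $w^*\sim\Nc(0,\tau^2I)$ and set $\gamma=\sigma^2/\tau^2$.
Then for every predictor $f$ computed from both datasets,
\[
\E\Delta(f_k)\le2c_k\Big(1+\frac{R^2\tau^2}{\sigma^2}\Big)\E\Delta(f).
\]
\end{enumerate}
\end{theorem}

The moment condition holds with $R^2=1$ for one-hot inputs, and with $R^2=3\max\{\tr G,\tr H\}$ for Gaussian inputs.
In both parts, two probes suffice however many important features the first task has.
For one-hot inputs an elementary rule does even better.

\begin{example}[One-hot design]\label{ex:onehot}
Suppose all inputs belong to one orthonormal system, which need not be known.
Store the minimum-norm fit $\hat w_1$ and the sum $v$ of the first-task inputs.
Then $v^\top x$ is the number of times that $x$ occurred in the first task.
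For each distinct second-task input $x$, let $n_x$ be its count and $\bar y_x$ its mean label.
Each observed coordinate of $\wj$ is a pooled label mean, and the others are zero, so
\[
\wj=\hat w_1+\sum_x\frac{n_x}{n_x+v^\top x}\,(\bar y_x-x^\top\hat w_1)\,x .
\]
One extra vector therefore reproduces joint learning exactly.
The one-hot trade-off of \citet{li2025} is a property of the rank of the regularizer, and does not apply to all learners that store $k$ vectors.
\end{example}

\subsection{Memory-Statistics Trade-off for General Predictors}
Example~\ref{ex:onehot} has no Gaussian counterpart.
Our main theorem shows that every constant improvement on the factor $2$ costs a constant fraction of $B_*$.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{as:limit}, every learner with memory $B$ has ratio at least
\[
\max\{1,\,2-\beta\}-o(1).
\]
This remains true if $H=K^{-1/2}I$ is known in advance and the learner may output a different predictor for each task.
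\end{theorem}

In particular, the bound holds under the commutativity assumption of \citet{li2025}.
It is matched by two learners and their mixtures.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d$, $K$ and $n/d$ tend to infinity.
\begin{enumerate}
\item[(i)] If $B_0/(d\log K)\to\infty$, there is a routed learner with capped memory $B_0$ and ratio at most $2+o(1)$.
\item[(ii)] For each fixed $b\in[0,1]$, there is a GRCL learner with capped memory $(b+o(1))B_*$ and ratio at most $(1+o(1))K^{1-b}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact trade-off]\label{cor:curve}
Suppose Assumption~\ref{as:limit} holds and $B/(d\log K)\to\infty$, which is automatic if $\beta>0$.
Then
\[
\rho(B)\to\max\{1,\,2-\beta\}.
\]
\end{corollary}

For $\beta\le1$, an optimal learner tosses a coin.
With probability close to $\beta$ it stores the whole quantized Hessian, and otherwise it stores only probes.
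No partial summary of the Hessian has a better worst-case ratio at the same expected length.

In the unit used by \citet{li2025}, a learner that stores $k$ vectors with $O(\log K)$ bits per coordinate needs $k=\Omega(d)$ to reach any fixed ratio below $2$.
For capped memory, the limiting ratio is still $2$ at $\beta=0$ and $1$ for $\beta>1$, and it exceeds $1$ for every $\beta<1$.
So $B_*$, including the constant $1/8$, is the threshold for matching joint learning under either convention.
We do not determine the capped value for $0<\beta\le1$.

\paragraph{Idea of the lower bound.}
Split the coordinates into two halves of size $m=d/2$, and let $\delta\asymp K^{-1/2}$.
In the first task, the second half of the input is a random linear function of the first half, up to noise of size $\delta$.
Call the matrix of this function $A$.
The second task is isotropic with variance $\delta$, so each task is far more informative than the other in $m$ directions.

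In units of $\sigma^2/n$, separate training has risk $2m$ on each task.
To save on the second task, the learner must denoise a product $A^\top u$.
To save on the first, it must denoise a product $Az$.
Lemma~\ref{lem:denoise} shows that each unit saved costs $\frac m2\log(1/\delta)$ nats.
The two costs add, because the first is charged to $A$ at resolution $\sqrt\delta$ and the second to the finer details of $A$.

The difficulty in the lemma is that the learner denoises at one noise level, while information is an integral over all levels.
We show that one extra, nearly noiseless sample turns a denoiser at a given level into an almost equally good denoiser at every larger level.

\section{Linear Predictors in Gaussian Design}
If one parameter vector must serve both tasks, the loss is polynomial in the condition number at every $\beta<1$.

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{as:limit},
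\[
\rho_{\rm lin}(B)=K^{\max\{0,\,1-\beta\}+o(1)} .
\]
GRCL with capped memory $B$ attains the upper bound.
\end{theorem}

This is a form, with memory counted in bits, of the Gaussian trade-off conjectured by \citet{li2025}.
Unlike Theorem~\ref{thm:lower}, its lower bound uses covariances that do not commute.
At $\beta=1/2$, for example, the best linear learner loses a factor $K^{1/2+o(1)}$ against joint learning, while the best general learner loses $3/2$.
A routed learner with only two probes loses at most $4+o(1)$.

\section{Conclusions and Future Works}
For two Gaussian regression tasks with $n\gg d$, catastrophic forgetting at low memory is a cost of requiring a linear predictor.
Without that requirement, a few vectors come close to a factor two of joint training, and further expected memory closes the gap linearly.
Three questions remain open: the curve for capped memory when $0<\beta\le1$, the sharp constants when $n$ is comparable to or smaller than $d$, and the curve for more than two tasks.

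\appendix

\section{Proof of Upper Bounds}\label{app:upper}

\subsection{Preliminaries}
Let $Z$ be an $n\times d$ matrix of independent standard Gaussians, with $n\ge d$.
We use three known facts.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-u^2/2}$, all singular values of $Z$ lie within $\sqrt d+u$ of $\sqrt n$ \citep{davidson}.
\item[(F2)] If $d\ge2$, $n-d\ge4$ and $t\ge1$, then $\Pb\big(\|Z^\dagger\|\ge te\sqrt n/(n-d+1)\big)\le t^{-(n-d)}$ \citep[Proposition~10.4]{halko}.
\item[(F3)] If $n\ge d+2$, then $\E(Z^\top Z)^{-1}=I/(n-d-1)$.
If $n=d$, then $(\det Z)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_d^2$ \citep{muirhead}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Given the inputs, $\wj$ is unbiased with covariance $\sigma^2(S_1+S_2)^{-1}$.
Operator convexity of the inverse and $\E(S_1+S_2)=n(G+H)$ give the lower bound.
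By the Gauss--Markov theorem, $\wj$ has no larger risk than the unbiased linear estimator $(G+H)^{-1}(G\hat w_1+H\hat w_2)$.
By (F3), the latter has covariance $\sigma^2(G+H)^{-1}/(n-d-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:route}}
\begin{proof}
For $k=2$, the variables $\chi,\chi'$ are exponential, so $\Pb(\chi>r\chi')=1/(1+r)$ and $c_2=2$.
For $k\ge5$, Markov's inequality gives
\[
(c_k-1)^2\le\E(\chi/\chi'-1)^2=\frac{4k+8}{(k-2)(k-4)} .
\]

Condition on $X_1,X_2$ and a test input $x\ne0$, and put $v_t=x^\top(S_t+\gamma I)^{-1}x$.
The mean square of $x^\top(\hat w_t-w^*)$ is $\sigma^2v_t$.
This is the sampling variance in (i) and the posterior variance in (ii).
The two scores in \eqref{eq:route} are distributed as $v_1\chi$ and $v_2\chi'$, independently of these errors.
With $r=\max_tv_t/\min_tv_t$, the model with the larger $v_t$ is chosen with probability $\Pb(\chi>r\chi')$.
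Hence the mean squared error of $f_k(x)$ is at most $c_k\sigma^2\min\{v_1,v_2\}$.
Bounding the minimum by $v_t$ on task $t$ gives
\begin{equation}\label{eq:separate}
\E\Delta(f_k)\le c_k\sigma^2\,\E\big[\tr G(S_1+\gamma I)^{-1}+\tr H(S_2+\gamma I)^{-1}\big].
\end{equation}
Part (i) now follows from (F3) and Proposition~\ref{prop:joint}.

For (ii), let $J=\tr\big[(G+H)(n(G+H)+\gamma I)^{-1}\big]$.
The posterior covariance of $w^*$ given both datasets is $\sigma^2(S_1+S_2+\gamma I)^{-1}$.
So Jensen's inequality gives $\E\Delta(f)\ge\sigma^2J$ for every $f$.

Let $x$ be a fresh first-task input and $S'=S_1+xx^\top$.
The Sherman--Morrison formula, exchangeability of the $n+1$ inputs, and concavity give
\[
\E\frac{v_1}{1+v_1}=\E\,x^\top(S'+\gamma I)^{-1}x=\frac{\E\tr S'(S'+\gamma I)^{-1}}{n+1}\le\tr G\big((n+1)G+\gamma I\big)^{-1}\le J .
\]
The last step uses that the ordered eigenvalues of $G+H$ dominate those of $G$.
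Since $v_1\le\|x\|^2/\gamma$, the moment condition gives $\E v_1^2\le(R^2/\gamma)\E v_1$.
By Cauchy--Schwarz,
\[
(\E v_1)^2\le\E\frac{v_1}{1+v_1}\cdot\E[v_1(1+v_1)]\le J\,(1+R^2/\gamma)\,\E v_1 .
\]
So the first trace in \eqref{eq:separate} has expectation at most $(1+R^2/\gamma)J$.
The same argument bounds the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:curve}}
The constant $1/8$ comes from a volume estimate.

\begin{lemma}[Covering]\label{lem:cover}
Let $a,\eta>0$ and $\kappa\ge1$.
There is a finite set $\mathcal S$ of positive definite matrices with
\[
\log|\mathcal S|\le\frac{d^2}{8}(\log\kappa+\eta)+\frac{d(d+1)}2\log\Big(1+\frac{\log\kappa}{\eta}\Big)
\]
such that, whenever $aI\preceq S\preceq a\kappa I$, some $\Sigma\in\mathcal S$ satisfies $S\preceq\Sigma\preceq e^{2\eta}S$.
\end{lemma}
\begin{proof}
Use the metric $\operatorname{dist}(S,S')=\min\{r\ge0:e^{-r}S\preceq S'\preceq e^rS\}$.
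The set to be covered is a ball of radius $\frac12\log\kappa$.
The maps $S\mapsto TST^\top$, with $T$ invertible, act transitively.
They preserve this metric and the measure $(\det S)^{-(d+1)/2}dS$.
Write the eigenvalues of $S$ as $e^{t_i}$.
The Jacobian of the spectral decomposition is the product of the eigenvalue gaps, so every ball of radius $r$ has measure
\[
V(r)=a_d\int_{[-r,r]^d}\prod_{i<j}\sinh\frac{|t_i-t_j|}2\,dt,
\]
where $a_d$ depends only on $d$.

Let $V_0(r)$ be the same expression with $\sinh y$ replaced by $y$.
It is homogeneous of degree $d(d+1)/2$.
The convex function $\sum_{i<j}|t_i-t_j|/2$ is maximized at a vertex of the cube, where it is at most $rd^2/4$.
Since $y\le\sinh y\le ye^y$, we obtain $V_0(r)\le V(r)\le e^{rd^2/4}V_0(r)$.

A maximal $\eta$-separated subset of the ball is an $\eta$-net.
It has at most $V(\frac12\log\kappa+\frac\eta2)/V(\frac\eta2)$ elements, which gives the stated bound.
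Multiply its elements by $e^\eta$ to obtain $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $n\ge2d\ge8$.
Put $t=K^{2/d}$ and $\Lambda=36t^2=K^{o(1)}$.
By (F2), and (F1) with $u=t\sqrt n$, with probability at least $1-3K^{-2}$ we have
\begin{equation}\label{eq:range}
(\Lambda K)^{-1}I\preceq S_1/n\preceq\Lambda I .
\end{equation}
Both learners reserve one string to signal failure, which they store if \eqref{eq:range} fails.
After a failure they output $\hat w_2$, which is GRCL with $\Sigma=0$.
By (F3),
\begin{equation}\label{eq:fallback}
\E\Delta(\hat w_2)\le(K+1)\,\sigma^2d/(n-d-1).
\end{equation}
Failure will be independent of the second dataset and have probability $O(K^{-2})$.
It therefore adds $O(1/K)$ to the ratio.

\emph{Part (i).}
We generate the first-task probes by rejection sampling.
Under \eqref{eq:range}, the density of $\Nc(0,S_1^{-1})^{\otimes k}$ is at most $Q=(\Lambda^2K)^{kd/2}$ times that of $\Nc(0,\Lambda KI/n)^{\otimes k}$.
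The seed supplies $\lceil KQ\rceil$ independent proposals from the latter distribution.
Accept each with probability equal to its density ratio divided by $Q$, and store the index of the first accepted proposal.
All are rejected with probability at most $e^{-K}$, and then we signal failure.
Otherwise the selected probes have exactly the required distribution.

The index takes $O(kd\log K)$ bits, so we can let $k\to\infty$ within the budget $B_0$.
Theorem~\ref{thm:route}(i) gives the ratio $2+o(1)$.

\emph{Part (ii).}
Raise all eigenvalues of $S_1/n$ that are below $(\Lambda K^b)^{-1}$ to that value.
Under \eqref{eq:range}, each grows by a factor at most $K^{1-b}$.
Encode the resulting matrix by Lemma~\ref{lem:cover}, with $\kappa=\Lambda^2K^b$ and $\eta=1/\log K$.
This takes at most $(b+o(1))B_*$ bits.
It yields a matrix $\Sigma$, depending only on $X_1$, such that $T=n\Sigma$ satisfies
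\[
S_1\preceq T\preceq qS_1,\qquad q=e^{2\eta}K^{1-b}.
\]
The output \eqref{eq:grcl} is $(S_2+T)^{-1}(S_2\hat w_2+T\hat w_1)$.
Given the inputs, it is unbiased with covariance
\[
\sigma^2(S_2+T)^{-1}(S_2+TS_1^{-1}T)(S_2+T)^{-1}\preceq q\sigma^2(S_2+T)^{-1}\preceq q\sigma^2(S_1+S_2)^{-1}.
\]
The last matrix is $q$ times the conditional covariance of $\wj$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
The lower bound is Theorem~\ref{thm:lower}.
For the upper bound, let $B_0=\sqrt{Bd\log K}=o(B)$.
Let $B_1=(1+o(1))B_*$ be the budget in Theorem~\ref{thm:upper}(ii) for $b=1$.
Use the seed to run that learner with probability $p=\min\{1,(B-B_0)/B_1\}$, and the learner of Theorem~\ref{thm:upper}(i) otherwise.
The expected length is at most $B$, the ratio is at most $2-p+o(1)$, and $p\to\min\{1,\beta\}$.
\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

\subsection{Preliminaries}
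Call an $m\times m$ random matrix \emph{standard} if its entries are independent $\Nc(0,1/m)$ variables.
A random vector in $\R^p$ with mean squared norm at most $pv$ has differential entropy at most $\frac p2\log(2\pi ev)$.
We also use de Bruijn's identity in the following form \citep{stam,guo}.
If $V\in\R^m$ has a finite second moment and $N\sim\Nc(0,I_m)$ is independent of $(V,O)$, then for $0<s<1$,
\begin{equation}\label{eq:debruijn}
h(V+N\mid O)-h(V+sN\mid O)=\int_s^1\big[m-\mmse(N\mid O,V+tN)\big]\frac{dt}t .
\end{equation}

\begin{lemma}\label{lem:product}
Let $\Gamma\succeq I/2$, and let $A$ and $U$ be independent $m\times m$ random matrices.
Suppose the density of $A$ is at most twice that of a standard matrix.
Suppose the density of $U$ is at most $2^m$ times that of a matrix with independent $\Nc(0,\Gamma)$ columns.
Then $h(AU\mid U)\ge-Cm^2$.
\end{lemma}
\begin{proof}
We have $h(AU\mid U)=h(A)+m\,\E\log|\det U|$.
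The density bound gives $h(A)\ge\frac{m^2}2\log(2\pi/m)-\log2$.
By (F3) and $\E(\chi_j^2)^{-1/4}\le Cj^{-1/4}$, we have $\E|\det U|^{-1/2}\le C^m(m!)^{-1/4}$.
Jensen's inequality then gives $\E\log|\det U|\ge\frac m2\log m-Cm$.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
For a real random variable $T$ with finite fourth moment, an observation $O$, a function $\varphi$ and an event $\Fc$,
\[
\E\big[(T-\varphi(O))^2\one_\Fc\big]\ge\mmse(T\mid O)-8\sqrt{\E T^4\cdot\Pb(\Fc^c)} .
\]
\end{lemma}
\begin{proof}
Let $T_0=T-\E[T\mid O]$ and $p=\Pb(\Fc\mid O)$.
When $p>0$, minimizing over the value of $\varphi(O)$ shows that the conditional loss is at least $\E[T_0^2\one_\Fc\mid O]-\E[T_0\one_\Fc\mid O]^2/p$.
By Cauchy--Schwarz,
\[
\E[T_0\one_\Fc\mid O]^2=\E[T_0(\one_\Fc-p)\mid O]^2\le p(1-p)\,\E[T_0^2\mid O].
\]
So the conditional loss is at least $\E[T_0^2(1-\one_{\Fc^c}-(1-p))\mid O]$, and this also holds when $p=0$.
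Take expectations and apply Cauchy--Schwarz, using $\E T_0^4\le16\,\E T^4$ and $\E(1-p)^2\le\Pb(\Fc^c)$.
\end{proof}

\subsection{The information cost of denoising}
Knowing $g$ rows of a matrix $A$ allows one to recover $g$ coordinates of $N$ from $(u,Au+sN)$.
At resolution $s$, these rows carry about $gm\log(1/s)$ nats.
The next lemma shows that no other side information is more efficient to first order.

\begin{lemma}[Denoising]\label{lem:denoise}
Let $m\ge2$, $0<s<1$ and $I/2\preceq\Gamma\preceq2I$.
Let $A$ be a standard matrix and $M$ any random variable.
Let $E$ be a standard matrix, $u\sim\Nc(0,\Gamma)$ and $N\sim\Nc(0,I_m)$, independent of each other and of $(A,M)$.
Then
\[
g:=m-\mmse(N\mid M,u,Au+sN)\le\frac{\MI(M;A+sE)+Cm^2}{m\log(1/s)}+2 .
\]
\end{lemma}

\begin{proof}
Write $Y_t=Au+tN$ for $t\in[s,1]$, and $\varphi(M,u,Y_s)=\E[N\mid M,u,Y_s]$.
Then $\E\|\varphi\|^2=\E\langle N,\varphi\rangle=g\le m$.
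Take an independent copy $(u_0,N_0)$ of $(u,N)$ and define
\[
Y_0=Au_0+\frac{s}{\sqrt m}N_0,\qquad W=(M,u_0,Y_0).
\]

\emph{Step 1: from one noise level to all larger levels.}
Fix $t\in[s,1]$ and choose $\lambda\in(0,1]$ with $(1-\lambda^2)s^2/m+\lambda^2t^2=s^2$.
From $(W,u,Y_t)$ we can compute
\[
u'=\sqrt{1-\lambda^2}\,u_0+\lambda u,\qquad Y'=\sqrt{1-\lambda^2}\,Y_0+\lambda Y_t=Au'+sN'.
\]
Here $N'=\sqrt{1-\theta^2}\,N_0+\theta N$ with $\theta=\lambda t/s$, and $\theta^2\ge1-1/m$.
The tuple $(A,M,u',N')$ has the same law as $(A,M,u,N)$, and the centered vector $N-\theta N'$ is independent of it.
Therefore $\E\langle N,\varphi(M,u',Y')\rangle=\theta g$, and
\[
\mmse(N\mid W,u,Y_t)\le\E\|N-\theta\varphi(M,u',Y')\|^2=m-\theta^2g\le m-g+1 .
\]
Insert this in \eqref{eq:debruijn}.
Since $\E\|Y_1\|^2\le3m$, we obtain
\begin{equation}\label{eq:step1}
(g-1)\log(1/s)\le Cm-h(Y_s\mid W,u).
\end{equation}

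\emph{Step 2: from one query to $m$ queries.}
Let the columns of $U$ and $\mathbf N$ be $m$ fresh independent copies of $u$ and $N$, and put $\mathbf Y=AU+s\mathbf N$.
Adding independent noise does not decrease entropy, so Lemma~\ref{lem:product} gives $h(\mathbf Y\mid U)\ge-Cm^2$.
By subadditivity,
\begin{equation}\label{eq:step2}
m\,h(Y_s\mid W,u)\ge h(\mathbf Y\mid W,U)\ge-Cm^2-\MI(W;\mathbf Y\mid U).
\end{equation}

\emph{Step 3: only resolution $s$ matters.}
Let $\tilde A=A+sE$.
Since $U$ is independent of $(W,\tilde A)$,
\[
\MI(W;\mathbf Y\mid U)\le\MI(W;\tilde A)+\MI(W;\mathbf Y\mid\tilde A,U).
\]
Each entry of $\mathbf Y-\tilde AU=s(\mathbf N-EU)$ has second moment at most $3s^2$.
Hence
\[
\MI(W;\mathbf Y\mid\tilde A,U)\le h(\mathbf Y-\tilde AU)-h(s\mathbf N)\le\tfrac{m^2}2\log3 .
\]
Similarly, since $u_0$ is independent of $(M,\tilde A)$,
\[
\MI(W;\tilde A)-\MI(M;\tilde A)=\MI(Y_0;\tilde A\mid M,u_0)\le h(Y_0)-h(sN_0/\sqrt m)\le\tfrac m2\log(3m/s^2).
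\]
Together with \eqref{eq:step1} and \eqref{eq:step2}, these bounds give
\[
(g-1)\log(1/s)\le\MI(M;\tilde A)/m+Cm+\log(1/s).\qedhere
\]
\end{proof}

\subsection{The hard instances}
We now work under Assumption~\ref{as:limit}, with $d$, $K$ and $n/d$ large.
Put
\[
m=d/2,\qquad\delta=4/\sqrt K,\qquad\alpha=1/\log K,\qquad\epsilon=(d/n)^{1/4},\qquad\kappa=\sqrt{1-\epsilon}.
\]
Write $v=(v_a,v_b)$ for the two halves of $v\in\R^d$.
For a standard matrix $A$, define
\[
L=\begin{pmatrix}I&0\\ \alpha A&\delta I\end{pmatrix},\qquad G=LL^\top .
\]
We take $H=\delta I$ for Theorem~\ref{thm:lower} and $H=\diag(\delta^2I,I)$ for Theorem~\ref{thm:linear}.

If $\|A\|\le3$, then $\|\alpha A\|\le1$, $\|L\|\le2$ and $\|L^{-1}\|\le2/\delta$.
In this case $G/4$ and $H/4$ have eigenvalues in $[1/K,1]$, and $\delta/4=K^{-1/2}$.
Rescaling inputs and labels by known constants does not affect ratios.
We therefore work with $G$ and $H$ themselves and with $\sigma^2=n$.
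By Proposition~\ref{prop:joint}, joint learning then has risk $(2+o(1))m$ on every instance.

Write $X_1=Z_1L^\top$ and $X_2=Z_2H^{1/2}$, where $Z_1,Z_2$ have independent standard Gaussian entries.
For the label noise vectors $\varepsilon_t$, define
\[
\xi=Z_1^\dagger\varepsilon_1,\qquad\nu=Z_2^\dagger\varepsilon_2,\qquad r_t=(I-Z_tZ_t^\dagger)\varepsilon_t,\qquad\Gamma_t=n(Z_t^\top Z_t)^{-1}.
\]
Given $Z_1,Z_2$, the variables $A,\xi,\nu,r_1,r_2$ are independent, with $\xi\sim\Nc(0,\Gamma_1)$ and $\nu\sim\Nc(0,\Gamma_2)$.
Moreover,
\begin{equation}\label{eq:errors}
\hat w_1-w^*=L^{-\top}\xi=\Big(\xi_a-\frac\alpha\delta A^\top\xi_b,\ \frac{\xi_b}\delta\Big),\qquad\hat w_2-w^*=H^{-1/2}\nu,\qquad y_t=X_t\hat w_t+r_t .
\end{equation}
Let
\[
\omega=(\hat w_1,Z_1,Z_2,r_1,r_2,\text{seed}),\qquad D=\hat w_1-\hat w_2=L^{-\top}\xi-H^{-1/2}\nu .
\]
By \eqref{eq:errors}, the string $M$ is a function of $(\omega,A)$, and the output $f$ is a function of $(\omega,M,D)$.
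Redefine $M$ to be empty when $\|A\|>3$, and let
\[
\Fc=\{\|A\|\le3\}\cap\{\|\xi\|^2\le4m\}.
\]

We next change the law so that $\hat w_1$ carries no information about $A$ or $\xi$.
Put $r=4\sqrt m/\delta$.
Under $\Pb'$, the matrices $Z_t$ are conditioned on $\|\Gamma_t-I\|\le\epsilon$ for $t=1,2$.
The vector $\hat w_1$ is uniform on the centered ball of radius $(d^2-1)r$, independently of $A$, the $Z_t$, the $\varepsilon_t$ and the seed.
Finally, $w^*$ is defined by \eqref{eq:errors}.

Under $\Pb'$ and given $\omega$, the variables $A,\xi,\nu$ are independent with the Gaussian laws above, and $M$ is a function of $A$.
By (F1) and Chebyshev's inequality, $\Pb'(\Fc\mid\omega)\to1$ uniformly in $\omega$.

\begin{lemma}[Change of law]\label{lem:reduce}
Suppose a learner has memory $B$ and satisfies $\E\Delta(f)\le R$ for all $w^*$ and all $A$ with $\|A\|\le3$.
Then $\E'[\Delta(f)\one_\Fc]\le(1+o(1))R$.
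Under both $\Pb'$ and $\Pb'(\cdot\mid\Fc)$,
\[
\Ent(M\mid\omega)\le(\beta+o(1))\,m^2\log(1/\delta).
\]
\end{lemma}
\begin{proof}
In the original experiment, draw $w^*$ uniformly from the centered ball of radius $d^2r$.
Let $\psi$ be $\Delta(f)\one_\Fc$ or $|M|\one_\Fc$, where $|M|$ is the length of $M$.
Then $\E\psi$ is at most $R$ or $B$, respectively.

Fix $A$, the $Z_t$, the $\varepsilon_t$ and the seed.
On $\Fc$, the map $w^*\mapsto\hat w_1$ is a translation by a vector of norm at most $r$.
Its image therefore contains the centered ball of radius $(d^2-1)r$.
Changing variables and using $\psi\ge0$ gives
\[
\E\psi\ge(1-d^{-2})^d\;\Pb\big(\max_t\|\Gamma_t-I\|\le\epsilon\big)\;\E'\psi=(1-o(1))\,\E'\psi,
\]
where the last step uses (F1).
This proves the risk bound and gives $\E'[|M|\one_\Fc]\le(1+o(1))B$.

Given $\omega$, the string $M$ is independent of $\xi$, and it is empty when $\|A\|>3$.
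So its mean length is at most $(1+o(1))B$ under both laws.
A string of mean length $b$ has entropy at most $b\log2+\log(e(1+b))$, where the second term bounds the entropy of the length.
Finally, $B_*\log2=(1+o(1))\,m^2\log(1/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Here $H=\delta I$, so
\begin{equation}\label{eq:D}
D_a=\xi_a-\frac\alpha\delta A^\top\xi_b-\frac{\nu_a}{\sqrt\delta},\qquad D_b=\frac{\xi_b}\delta-\frac{\nu_b}{\sqrt\delta}.
\end{equation}
In the next two lemmas we work under $\Pb'$ with $\omega$ fixed.
All $o(\cdot)$ terms are uniform in $\omega$ and in the learner.
Let $E$ be a standard matrix independent of $(A,\xi)$, and define
\[
\tilde A=A+\sqrt\delta\,E,\qquad I_{\rm coarse}=\MI(M;\tilde A),\qquad I_{\rm fine}=\MI(M;A\mid\tilde A).
\]
The chain rule gives
\begin{equation}\label{eq:chain}
I_{\rm coarse}+I_{\rm fine}\le\Ent(M).
\end{equation}

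\begin{lemma}[Second task]\label{lem:forward}
\[
\mmse(\nu\mid M,D)\ge(2-o(1))m-\min\Big\{m,\ \frac{(2+o(1))\,I_{\rm coarse}}{m\log(1/\delta)}\Big\}.
\]
\end{lemma}
\begin{proof}
Write $\nu=\kappa N+\nu'$ with independent $N\sim\Nc(0,I_d)$ and $\nu'\sim\Nc(0,\Gamma_2-\kappa^2I)$.
Revealing more variables cannot increase an mmse.
We reveal $\nu'$ and bound the errors in $N_a$ and $N_b$ separately.

For $N_a$, also reveal $\xi$ and $N_b$.
By \eqref{eq:D}, observing $D$ is then equivalent to observing
\[
A^\top\xi_b+s_1N_a,\qquad s_1=\kappa\sqrt\delta/\alpha .
\]
Given $\xi_b$, the variables $(\xi_a,N_b,\nu')$ are independent of $(A,M,N_a)$, so they can be dropped.
We have $\sqrt\delta\le s_1<1$ and $\log(1/s_1)=(\frac12-o(1))\log(1/\delta)$.
By data processing, $\MI(M;A+s_1E)\le I_{\rm coarse}$.
Lemma~\ref{lem:denoise}, applied to $A^\top$ and $u=\xi_b$, shows that the mmse of $N_a$ is at least
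\[
(1-o(1))m-\frac{(2+o(1))\,I_{\rm coarse}}{m\log(1/\delta)} .
\]
This mmse is also nonnegative.

For $N_b$, reveal $A$ and $\xi_a$ instead.
Consider $D_b$ and $D_a+\alpha A^\top D_b$.
They show that $D$ is now equivalent to the pair
\[
\xi_b-\kappa\sqrt\delta\,N_b,\qquad N_a+\alpha A^\top N_b .
\]
Given $\xi_a$, the vector $\xi_b$ is Gaussian with covariance at least $\kappa^2I$.
So the posterior precision of $N_b$ is at most $(1+\delta)I+\alpha^2AA^\top$.
We have $(I+P)^{-1}\succeq I-P$ for $P\succeq0$, and $\E\tr AA^\top=m$.
Hence the mmse of $N_b$ is at least $(1-\delta-\alpha^2)m$.
Add the two bounds and multiply by $\kappa^2$.
\end{proof}

\begin{lemma}[First task]\label{lem:backward}
Let $z\sim\Nc(0,I_d)$ be independent of all other variables, and let $x=Lz$.
Then
\[
\mmse(z^\top\xi\mid M,D,x)\ge(2-o(1))m-\min\Big\{m,\ \frac{(2+o(1))\,I_{\rm fine}}{m\log(1/\delta)}\Big\}.
\]
\end{lemma}
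\begin{proof}
We couple $\nu$ with $E$ so that $D$ depends on $A$ only through $\tilde A$.
Let $\Ec=\{\|\xi_b\|^2\le4m\}$, and realize $\nu$ as
\[
\nu=(\one_\Ec\,\alpha E^\top\xi_b,\ 0)+\nu'' .
\]
Here, given $(A,E,\xi,z)$, the vector $\nu''$ is centered Gaussian with covariance
\[
\Gamma_2-\diag\big(\one_\Ec\,\alpha^2\|\xi_b\|^2I/m,\ 0\big)\succeq(\kappa^2-4\alpha^2)I\succeq I/2 .
\]
Given $(A,\xi,z)$, this $\nu$ has law $\Nc(0,\Gamma_2)$, as required.
On $\Ec$, equation \eqref{eq:D} becomes
\[
D=\Big(-\frac\alpha\delta\tilde A^\top\xi_b,\ \frac{\xi_b}\delta\Big)+V,\qquad V:=(\xi_a,0)-\frac{\nu''}{\sqrt\delta}.
\]
So on $\Ec$, the observation $(M,D,x)$ is a function of $O_1=(M,\tilde A,x)$ and $O_2=(\xi_b,V)$.

The pairs $(O_1,z)$ and $(O_2,\xi)$ are independent.
Also, $O_1$ determines $z_a=x_a$, while $O_2$ determines $\xi_b$ and $\one_\Ec$.
Given $(O_1,O_2)$, the two terms of $z^\top\xi=z_a^\top\xi_a+z_b^\top\xi_b$ are therefore independent.
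Adding their conditional variances gives
\begin{equation}\label{eq:twoterms}
\mmse(z^\top\xi\mid M,D,x)\ge\E\big[\one_\Ec\tr\Cov(\xi_a\mid O_2)\big]+\E\big[\one_\Ec\,\xi_b^\top Q\xi_b\big],
\end{equation}
where $Q=\E\Cov(z_b\mid O_1)\preceq I$.

Given $\xi_b$, the vector $\xi_a$ is Gaussian with precision at most $\kappa^{-2}I$.
The vector $V$ observes it through independent Gaussian noise of covariance at least $I/(2\delta)$.
Thus the first term in \eqref{eq:twoterms} is at least $\Pb(\Ec)\,m/(\kappa^{-2}+2\delta)=(1-o(1))m$.
The second term is at least
\[
\kappa^2\tr Q-\E[\|\xi_b\|^2\one_{\Ec^c}]=\kappa^2\mmse(z_b\mid O_1)-o(m).
\]

To bound this mmse, write
\[
A=\frac{\tilde A}{1+\delta}+\sqrt{\frac\delta{1+\delta}}\,A',
\]
where $A'$ is standard and independent of $\tilde A$.
Given $\tilde A$, observing $x=(z_a,\alpha Az_a+\delta z_b)$ is equivalent to observing
\[
(z_a,\ A'z_a+s_2z_b),\qquad s_2=\sqrt{\delta(1+\delta)}/\alpha .
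\]
Again $\log(1/s_2)=(\frac12-o(1))\log(1/\delta)$.
Apply Lemma~\ref{lem:denoise} to $A'$ with side information $(M,\tilde A)$.
By data processing, its information term is at most $\MI(M,\tilde A;A')=\MI(M;A'\mid\tilde A)=I_{\rm fine}$.
Hence
\[
\mmse(z_b\mid O_1)\ge(1-o(1))m-\frac{(2+o(1))\,I_{\rm fine}}{m\log(1/\delta)} .
\]
This mmse is also nonnegative, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be the learner's worst expected risk over the hard instances with $\|A\|\le3$.
Work under $\Pb'$ and fix $\omega$.
By \eqref{eq:errors}, the error on a first-task input $x=Lz$ is
\[
f(x)-x^\top w^*=z^\top\xi+\big(f(x)-x^\top\hat w_1\big).
\]
The error on a second-task input $x=\sqrt\delta\,z$ is
\[
f(x)-x^\top w^*=z^\top\nu+\big(f(x)-x^\top\hat w_2\big).
\]
In each case the term in parentheses is a function of $(M,D,x)$, even if the two tasks use different predictors.
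In the second case $z$ is observed and independent of $(\nu,M,D)$, so $\mmse(z^\top\nu\mid M,D,x)=\mmse(\nu\mid M,D)$.

Both $z^\top\xi$ and $z^\top\nu$ have fourth moment $O(m^2)$.
By Lemma~\ref{lem:trunc}, restricting the loss to $\Fc$ lowers the two mmse bounds by $o(m)$.
Apply Lemmas~\ref{lem:forward} and~\ref{lem:backward} together with \eqref{eq:chain}, and average over $\omega$.
This gives
\[
\E'[\Delta(f)\one_\Fc]\ge(4-o(1))m-\min\Big\{2m,\ \frac{(2+o(1))\Ent(M\mid\omega)}{m\log(1/\delta)}\Big\}.
\]
Lemma~\ref{lem:reduce} now gives $R\ge(4-2\min\{1,\beta\}-o(1))m$.
Divide by the joint learning risk $(2+o(1))m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
For the upper bound with $\beta=0$, use \eqref{eq:fallback}.
For $\beta>0$, apply Theorem~\ref{thm:upper}(ii) with a fixed $b<\min\{1,\beta\}$, and then let $b$ approach $\min\{1,\beta\}$.

For the lower bound, Theorem~\ref{thm:lower} gives $\rho_{\rm lin}(B)\ge1-o(1)$.
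It remains to show that $\rho_{\rm lin}(B)\ge K^{1-\beta-o(1)}$.
Take $H=\diag(\delta^2I,I)$ and let $w$ be the learner's output.
Work under $\Pb'$, conditionally on $\omega$ and $\Fc$.
The variables $A,\xi,\nu$ remain independent, and each of the two events that define $\Fc$ has probability at least $1/2$.
Let $R_\omega$ be the conditional mean of $\Delta(w)$.

Put $v=w-w^*$.
Since $\|\alpha A\|\le1$,
\[
\Delta(w)\ge\|v_a+\alpha A^\top v_b\|^2+\|v_b\|^2\ge\tfrac12\|v_a\|^2 .
\]
Define $\psi(M,D,\xi)=\frac\delta\alpha\big((w-\hat w_1)_a+\xi_a\big)$.
By \eqref{eq:errors}, $\psi-A^\top\xi_b=\frac\delta\alpha v_a$, and so
\[
\E\|\psi-A^\top\xi_b\|^2\le2\delta^2R_\omega/\alpha^2 .
\]

Take $m$ independent copies of $(\xi,\nu)$, with the same $A$ and hence the same $M$.
Collect the copies of $\xi$, $\xi_b$ and $D$ as the columns of $\Xi$, $U$ and $\mathbf D$.
Applying $\psi$ to each copy gives
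\begin{equation}\label{eq:lin1}
h(A^\top U\mid\Xi,M,\mathbf D)\le\frac{m^2}2\log\frac{4\pi e\,\delta^2R_\omega}{\alpha^2m}.
\end{equation}

Given $\xi$, the vector $H^{1/2}D$ equals $-(\alpha A^\top\xi_b,0)-\nu$ plus a known shift.
The signal has squared norm at most $4m$, and $\Gamma_2\succeq I/2$.
So for every $A$, the law of each copy has Kullback--Leibler divergence at most $4m$ from the law without signal.
Hence $\MI(A;\mathbf D\mid\Xi)\le4m^2$.
With Lemma~\ref{lem:product}, this gives
\begin{equation}\label{eq:lin2}
h(A^\top U\mid\Xi,M,\mathbf D)\ge h(A^\top U\mid U)-\MI(A;\mathbf D\mid\Xi)-\Ent(M)\ge-Cm^2-\Ent(M).
\end{equation}
Combining \eqref{eq:lin1} and \eqref{eq:lin2}, we obtain
\[
R_\omega\ge c\,m\,(\alpha/\delta)^2\exp\big(-2\Ent(M)/m^2\big).
\]
Average over $\omega$ under $\Pb'(\cdot\mid\Fc)$, and use Jensen's inequality and Lemma~\ref{lem:reduce}.
The worst expected risk is then at least
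\[
c\,m\,\alpha^2\delta^{-2+2\beta+o(1)}=mK^{1-\beta-o(1)} .
\]
Joint learning has risk $(2+o(1))m$, which proves the claim.
\end{proof}

\end{document}
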